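\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Universal Approximation Theorem for
Input-Connected Multilayer Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An \emph{Input-Connected Multilayer Perceptron} (IC--MLP) is a feedforward
network whose neurons can all read the input directly. Ismailov proved that
such networks, with a continuous activation $\sigma$, are dense in $C(K)$ for
all compact $K\subset\mathbb{R}^n$ exactly when $\sigma$ is not affine. We give
a short proof of this theorem. We integrate a second antiderivative of $\sigma$
against a measure that annihilates the networks, and observe that the result is
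affine in the bias. Differentiating twice in the weight then shows that the
closure of the network class is an algebra. The proof uses no mollifiers,
Riemann sums or remainder estimates, and it treats all dimensions and all
nonaffine activations together.
\end{abstract}

\section{Introduction}

A multilayer perceptron (MLP) builds functions by alternating affine maps with a
fixed activation function $\sigma:\mathbb{R}\to\mathbb{R}$. A class of networks
is called \emph{universal} if, for each compact $K\subset\mathbb{R}^n$, the
functions it computes are dense in the space $C(K)$ of real continuous functions
with the uniform norm. Given an architecture, one would like to know which
activations make it universal, and why.

\medskip

\noindent
\textbf{Shallow networks.}
With one hidden layer, the class in question is
\begin{equation}\label{eq:shallow}
\operatorname{span}\{\sigma(\langle\mathbf{w},\mathbf{x}\rangle+b):\
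\mathbf{w}\in\mathbb{R}^n,\ b\in\mathbb{R}\}.
\end{equation}
Cybenko \cite{Cybenko1989} proved universality for continuous sigmoidal $\sigma$
by showing that no nonzero measure annihilates this class. Leshno, Lin, Pinkus
and Schocken \cite{LLPS1993} showed that, for continuous $\sigma$, the class is
universal exactly when $\sigma$ is not a polynomial. They obtain monomials from a
smooth activation by differentiating in the weight at zero, and they reach
nonsmooth activations by convolution. Accounts of this method are given by
Pinkus \cite{Pinkus1999} and by Petersen and Zech \cite{PetersenZech2024}.

\medskip

\noindent
\textbf{Deep networks.}
Once the depth is unrestricted, polynomial activations of degree at least two
become admissible. Gripenberg \cite{Gripenberg2003} and Kidger and Lyons
\cite{KidgerLyons2020} proved universality at bounded width for nonaffine
activations with some local smoothness. Constantinescu and Popescu
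\cite[Theorem~3.1]{ConstantinescuPopescu2023} treated all continuous nonaffine
activations at unrestricted width. They invoke the shallow theorem when $\sigma$
is not a polynomial and argue separately when it is. Kratsios, Brugiapaglia, Kim,
Cousins and S\'aez de Oc\'ariz Borde \cite{Kratsios2026} obtained the same
criterion for a broad family of architectures under a definability hypothesis.

\medskip

\noindent
\textbf{Input-connected networks.}
Ismailov \cite[Theorems~1 and~2]{Ismailov2026} proved that IC--MLPs with a
continuous activation are universal exactly when the activation is not affine.
Since every MLP is an IC--MLP, sufficiency also follows from
\cite{ConstantinescuPopescu2023}, but Ismailov's proof is independent of the
shallow theorem. It mollifies $\sigma$, approximates $x^2$ by second differences
of the mollified function, passes from squares to products, and then transfers
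the result from one variable to several.

\medskip

\noindent
\textbf{Overview of the proof.}
We prove Ismailov's theorem at full strength. The difficulty is to produce
squares from an activation that may be nowhere differentiable. We take a
function $G$ with $G''=\sigma$ and use the two identities
\[
\frac{\partial^2}{\partial b^2}\,G(au+b)=\sigma(au+b),
\qquad
\frac{\partial^2}{\partial a^2}\,G(au+b)\Big|_{a=0}=\sigma(b)\,u^2 .
\]
If $u$ is a network function, the first expression is again a network function,
and the second is a multiple of the desired square. Comparing them takes a few
lines.

\medskip

\noindent
\textbf{Relation to existing proofs.}
Several ingredients are borrowed. Annihilating measures are used as in
\cite{Cybenko1989}, and differentiation in the weight as in \cite{LLPS1993}. The
route from squares to polynomials is classical and is followed in
\cite{KidgerLyons2020,Ismailov2026}. The underlying principle also has a long
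history in the theory of function algebras. A closed subspace of $C(K)$ that
contains the constants, separates points, and is stable under a continuous
nonaffine function must be all of $C(K)$. This statement is usually attributed to
de Leeuw and Katznelson \cite{deLeeuwKatznelson1963}. We have not consulted their
original text; the proof we know again proceeds by convolution.

None of these density theorems is assumed below. Our contribution is the
calculation \eqref{eq:Phi}--\eqref{eq:key}, which replaces the convolution
argument and which we have not seen elsewhere.

\section{IC--MLP Architecture}

Fix $n\ge1$ and a continuous function $\sigma:\mathbb{R}\to\mathbb{R}$. Following
\cite{Ismailov2026}, an IC--MLP with input $\mathbf{x}\in\mathbb{R}^n$ and $L$
hidden layers, of arbitrary finite widths $N_1,\dots,N_L$, has the neurons
\[
h_{\ell,j}
=\sigma\Big(\sum_{i=1}^{N_{\ell-1}}w_{\ell,ji}\,h_{\ell-1,i}
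+\langle\mathbf{a}_{\ell,j},\mathbf{x}\rangle+b_{\ell,j}\Big),
\qquad 1\le\ell\le L,\quad 1\le j\le N_\ell,
\]
and the output
\[
H_L(\mathbf{x})=\sum_{j=1}^{N_L}v_j\,h_{L,j}
+\langle\mathbf{c},\mathbf{x}\rangle+d .
\]
All weights and biases are real. We put $N_0=0$, so that the first layer applies
$\sigma$ to affine functions of $\mathbf{x}$.

Write $\mathcal{F}_L$ for the set of all such outputs $H_L$. Then $\mathcal{F}_0$
is the space of affine functions, and
\begin{equation}\label{eq:recursion}
\mathcal{F}_{L+1}=\mathcal{F}_0+
\operatorname{span}\{\sigma(u):\ u\in\mathcal{F}_L\}.
\end{equation}
Indeed, the argument of $\sigma$ in a neuron of layer $L+1$ has exactly the form
of an output $H_L$. Conversely, given $u_1,\dots,u_r\in\mathcal{F}_L$, place
their networks side by side, with zero weights between them, and append a layer
computing $\sigma(u_1),\dots,\sigma(u_r)$.

By \eqref{eq:recursion}, each $\mathcal{F}_L$ is a linear space and
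$\mathcal{F}_0\subset\mathcal{F}_1$. Induction gives
$\mathcal{F}_L\subset\mathcal{F}_{L+1}$ for all $L$. Hence
$\mathcal{F}:=\bigcup_{L\ge1}\mathcal{F}_L$ is a linear space of continuous
functions that contains the affine functions, and
\begin{equation}\label{eq:stable}
\sigma(au+b)\in\mathcal{F}
\qquad\text{for all } u\in\mathcal{F}\text{ and } a,b\in\mathbb{R}.
\end{equation}

\section{Universal Approximation Theorem for Univariate and Multivariate
Functions}

We use two textbook facts about a compact set $K\subset\mathbb{R}^n$ (see, for
example, \cite{Folland1999}). By the Weierstrass theorem, polynomials are dense
in $C(K)$. By the Hahn--Banach and Riesz theorems, a function $g\in C(K)$ lies in
the closure of a linear subspace provided that $\int g\,d\mu=0$ for every finite
signed Borel measure $\mu$ on $K$ that annihilates the subspace.

\begin{theorem}[Ismailov \cite{Ismailov2026}]\label{thm:main}
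For $n\ge1$ and continuous $\sigma:\mathbb{R}\to\mathbb{R}$, these two conditions
are equivalent:
\begin{enumerate}
\item $\sigma$ is nonlinear, meaning that it is not an affine function.
\item Given a compact set $K\subset\mathbb{R}^n$, a function $f\in C(K)$ and
$\varepsilon>0$, some IC--MLP with $L\ge1$ hidden layers satisfies
\[
\sup_{\mathbf{x}\in K}|f(\mathbf{x})-H_L(\mathbf{x})|<\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{Necessity.}
If $\sigma$ is affine, then $\mathcal{F}=\mathcal{F}_0$ by \eqref{eq:recursion}.
This space is finite-dimensional, so it is not dense in $C([0,1]^n)$.

\medskip

\noindent\textbf{Sufficiency.}
Suppose that $\sigma$ is not affine, and let $\mathcal{A}$ be the closure of
$\mathcal{F}|_K$ in $C(K)$. Let $u\in\mathcal{F}$, and let $\mu$ be a finite
signed Borel measure on $K$ that annihilates $\mathcal{F}$. Choose
$G\in C^2(\mathbb{R})$ with $G''=\sigma$, and set
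\begin{equation}\label{eq:Phi}
\Phi(a,b)=\int_K G(au+b)\,d\mu,\qquad a,b\in\mathbb{R}.
\end{equation}
Since $G$ is $C^2$, $u$ is bounded on $K$ and $\mu$ is finite, we may
differentiate twice under the integral sign. By \eqref{eq:stable},
$\partial_b^2\Phi=\int_K\sigma(au+b)\,d\mu=0$. Thus $\Phi$ is affine in $b$:
\begin{equation}\label{eq:affine}
\Phi(a,b)-(1-b)\,\Phi(a,0)-b\,\Phi(a,1)=0 .
\end{equation}
Differentiating \eqref{eq:affine} twice in $a$ and setting $a=0$ gives
\begin{equation}\label{eq:key}
\big[\sigma(b)-(1-b)\,\sigma(0)-b\,\sigma(1)\big]\int_K u^2\,d\mu=0 .
\end{equation}
The bracket is nonzero for some $b$, because $\sigma$ is not affine. Hence
$\int_K u^2\,d\mu=0$ for every such $\mu$, and so $u^2\in\mathcal{A}$.

Squaring is continuous on $C(K)$, so $u^2\in\mathcal{A}$ for all
$u\in\mathcal{A}$. Since $4uv=(u+v)^2-(u-v)^2$, the closed linear space
$\mathcal{A}$ is an algebra. It contains the affine functions, hence all
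polynomials, and therefore $\mathcal{A}=C(K)$.
\end{proof}

This proves Theorem~2 of \cite{Ismailov2026}. Taking $n=1$ gives Theorem~1 of
that paper as well, since necessity was then checked on an interval. The
remarks below are not needed for either result.

\medskip

\noindent\textbf{Remark (the two textbook facts).}
The Weierstrass theorem cannot be avoided. For $\sigma(t)=t^2$ all network
functions are polynomials, so Theorem~\ref{thm:main} implies it. The Hahn--Banach
and Riesz theorems serve only to make $\Phi$ real-valued. One may instead take
the quotient map $q:C(K)\to C(K)/\mathcal{A}$ and put $\Phi(a,b)=q(G(au+b))$.
This map is $C^2$ in norm, because $G'$ and $G''$ are uniformly continuous on
bounded intervals. The same two differentiations give \eqref{eq:affine}, and then
\eqref{eq:key} with $q(u^2)$ in place of the integral.

\medskip

\noindent\textbf{Remark (standard MLPs).}
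The derivation of \eqref{eq:key} uses only that $\mu$ annihilates the functions
$\sigma(au+b)$ for the given $u$. It therefore also proves the theorem of
\cite{ConstantinescuPopescu2023}. The outputs of standard MLPs with $L$ hidden
layers form the linear spaces
\[
\mathcal{M}_0=\mathcal{F}_0,\qquad
\mathcal{M}_{L+1}=\mathbb{R}+\operatorname{span}\{\sigma(u):\ u\in\mathcal{M}_L\}.
\]
For nonaffine $\sigma$, the proof above shows that the closure
$\overline{\mathcal{M}_{L+1}}$ in $C(K)$ contains the product of any two elements
of $\overline{\mathcal{M}_L}$. By induction, $\overline{\mathcal{M}_L}$ contains
all polynomials of degree at most $2^L$, so $\bigcup_L\mathcal{M}_L$ is dense.

\medskip

\noindent\textbf{Remark (one hidden layer).}
Higher antiderivatives give the density theorem of \cite{LLPS1993} for continuous
nonpolynomial $\sigma$. Let $\mu$ annihilate \eqref{eq:shallow}. Taking
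$\mathbf{w}=\mathbf{0}$ shows that $\mu(K)=0$. For $k\ge1$, define $\Phi$ by
\eqref{eq:Phi} with $u=\langle\mathbf{w},\mathbf{x}\rangle$ and $G^{(k)}=\sigma$.
Then $\partial_b^k\Phi=0$, so $\Phi(a,b)=\sum_{j=0}^{k-1}p_j(b)\,\Phi(a,j)$,
where the $p_j$ are the Lagrange polynomials for the nodes $0,\dots,k-1$.
Differentiating $k$ times in $a$ at $a=0$ gives
\[
\Big[\sigma(b)-\sum_{j=0}^{k-1}p_j(b)\,\sigma(j)\Big]
\int_K\langle\mathbf{w},\mathbf{x}\rangle^k\,d\mu=0 .
\]
The bracket is not identically zero, so the integral vanishes for all
$\mathbf{w}$. Comparing coefficients in $\mathbf{w}$ shows that $\mu$ annihilates
every monomial. Thus the closure of \eqref{eq:shallow} contains all polynomials
and equals $C(K)$.

\section{Discussion and Conclusions}

Some of the length of the proof in \cite{Ismailov2026}, such as the separate
treatment of scalar inputs, can be removed by reorganizing it. Even then, a proof
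by mollification has four analytic steps. One constructs a smooth convolution of
$\sigma$, shows that networks approximate it, shows that it can be chosen
nonaffine, and extracts the square from its second derivative. The route through
\cite{ConstantinescuPopescu2023} needs such steps for all degrees, inside the
shallow theorem that it quotes, and adds a separate argument for polynomial
activations.

The present proof keeps only the last step, the differentiation. The
antiderivative $G$ is twice differentiable by definition. We never need to
approximate $G$ by networks, since it is enough that $\Phi$ be affine in $b$,
whether or not it vanishes. Nor do we need to show that nonlinearity survives
smoothing, since two differentiations return $\sigma$ itself. The hypothesis on
the activation enters once, in \eqref{eq:key}, as the statement that the graph of
$\sigma$ is not the line through $(0,\sigma(0))$ and $(1,\sigma(1))$.

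Like the original, the proof is qualitative. It does not address the questions
about approximation rates and network size raised in \cite{Ismailov2026}.

\end{document}
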